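# The Functions for Which Averaged Bregman Projections Solve Stochastic Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu, Censor and Reich showed that consistent stochastic convex feasibility problems can be solved by repeatedly averaging entropic projections, and they asked which functions can take the place of the negentropy. We answer this question in $\mathbf R^n$, $n\ge2$. Let $f$ be differentiable and very convex on an open convex set $U$. The method solves all consistent problems whose sets lie in a compact subset of $U$ if and only if $f$ has a continuous positive definite Hessian and its Bregman distance satisfies the triangle inequality on the right triangles of that Hessian. If $f$ is a Legendre function, the method solves all problems having a solution in $U$ if and only if, in addition, the level sets of the distance in its second variable are bounded. The criterion admits the inverse barrier of the ball, some of whose level sets are not convex. On the whole space it admits only quadratic functions.

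**Keywords:** stochastic convex feasibility problem, Bregman projection, very convex function, Legendre function, right triangle property

## 1. Introduction

**1.1.** Throughout this paper $U$ is a nonempty open convex subset of $\mathbf R^n$ and $n\ge 2$. We consider the *stochastic convex feasibility problem* (*SCFP*) of Butnariu and Flåm [6]. Its data are a complete probability space $(\Omega,\mathcal A,\mu)$ and a measurable family of nonempty closed convex sets $Q_\omega\subseteq\mathbf R^n$. One looks for an *almost common point* of the family, that is, a point $x^*$ with

$$\mu(\{\omega\in\Omega\mid x^*\in Q_\omega\})=1. \tag{1}$$

*Every SCFP below is assumed to have an almost common point in $U$.*

**1.2.** Let $f:U\to\mathbf R$ be differentiable and *very convex* in the sense of Butnariu, Censor and Reich [5]. Such functions are now called totally convex, and on open convex subsets of $\mathbf R^n$ they are just the strictly convex functions. Put

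$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle . \tag{2}$$

The *Bregman projection* $\Pi_\omega(x)$ is the minimizer of $D_f(\cdot,x)$ over $Q_\omega\cap U$. The *averaged Bregman projection method* (*ABPM*) starts at $x^0\in U$ and computes

$$x^{k+1}=\Pi(x^k),\qquad \Pi(x):=\int_\Omega\Pi_\omega(x)\,d\mu(\omega). \tag{3}$$

The projections exist, for almost all $\omega$, under either of the following hypotheses.

(H1) The set $S:=\mathrm{cl}\,\mathrm{conv}\bigcup_{\omega}Q_\omega$ is contained in $U$.

(H2) $f$ is a *Legendre function*, i.e., $\|\nabla f(u)\|\to\infty$ whenever $u$ tends to a boundary point of $U$.

The first is the setting of [5]. For the second see [2, Theorem 3.12].

The ABPM converges to an almost common point when $f$ is the square of the norm [6] and, under (H1), when $f$ is the negentropy [5]. Sections 1.4 and 1.5 of [5] ask under what conditions other functions can be used, and conjecture that further algorithms can be obtained in this way. The aim is to choose $f$ so that the projections onto the given sets are cheap.

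Some condition is needed, even for uniformly convex functions. Take $f(x)=\sum_{i=1}^2(x_i^4/4+x_i^2/2)$ and give equal weights to the segments joining $(3,3)$ to $(2,0)$ and to $(0,2)$. The projections of $(1,1)$ are $(2,0)$ and $(0,2)$. Thus the method stops at $(1,1)$, which belongs to neither segment.

**1.3.** We prove that the obstruction in this example is, on compact sets, the only one. We say that $f$ has the *right triangle property* if it is of class $C^2$, its Hessian $H(x)$ is everywhere positive definite and, for all $x,y,z\in U$,

$$\langle H(x)(y-x),z-x\rangle=0\quad\Longrightarrow\quad D_f(z,x)\le D_f(z,y)+D_f(y,x). \tag{4}$$

Theorem 3.3 states that the ABPM solves every SCFP for which $S$ is a compact subset of $U$ if and only if $f$ has this property. Second derivatives are not assumed to exist: their existence follows from the correctness of the algorithm. Theorem 3.4 treats Legendre functions and arbitrary sets. For these functions the ABPM solves every SCFP if and only if $f$ has the right triangle property and all the *level sets*

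$$L(z,r):=\{u\in U\mid D_f(z,u)\le r\},\qquad z\in U,\ r\ge0, \tag{5}$$

are bounded. Neither of the two requirements implies the other.

The criterion can be checked in concrete cases. If $U=\mathbf R^n$, only quadratic functions satisfy it (Corollary 2.6). The barrier $(1-\|x\|^2)^{-\alpha}$, $\alpha>0$, of the unit ball satisfies it exactly when $\alpha\le1$ (Proposition 4.1).

**1.4.** The published global convergence proofs for (3) known to us depend on convexity of $D_f$ in its second variable. Joint convexity is used in [5], and also by Byrne and Censor [9] and Bauschke, Combettes and Noll [4], whose results cover inconsistent problems too. The Banach space theory of Butnariu, Iusem and Burachik [7, 8] requires $D_f(z,\cdot)$ to be convex for a suitable solution $z$. Bauschke and Borwein [3] characterized joint and separate convexity. Noll [18] studies alternating Bregman projections for nonconvex sets, where the limit may be a pair of points realizing a gap. Our results show that not even convexity of the sets (5) is necessary for (3) to converge.

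Methods which average the gradients of the projections [11], or which use one randomly chosen projection at each step [17], are different algorithms and do not meet the obstruction of Section 1.2.

**1.5.** Two arguments carry the proof. The first shows that if the method never stops wrongly on two segments, then $\nabla f$ maps short segments to nearly straight arcs. Smoothness then follows by an iteration of the kind introduced by Campanato [10]. The second is a maximum principle for $D_f(z,\cdot)$ on the convex hull of the projections. It takes the place of Jensen's inequality in [5].

The slowly turning cones in Section 3.4 are in the spirit of Hundal [15]. The relation between (4) and the stronger condition of Section 4.3 resembles that between the Ma–Trudinger–Wang condition and nonnegative cross-curvature in optimal transport [16].

## 2. Traps and the right triangle property: smoothness of $f$

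**2.1.** Write $p=\nabla f$. This mapping is continuous and strictly monotone. Define

$$\Delta(z,y,x):=D_f(z,y)+D_f(y,x)-D_f(z,x)=\langle p(y)-p(x),y-z\rangle . \tag{6}$$

This expression is affine in $z$ and vanishes at $z=y$. By the first order optimality condition, a point $y\in Q\cap U$ is the Bregman projection of $x$ onto the convex set $Q$ if and only if

$$\Delta(z,y,x)\le0\qquad\text{for all }z\in Q\cap U. \tag{7}$$

In particular, $y$ is the projection of $x$ onto the segment $[y,z]$ if and only if $\Delta(z,y,x)\le0$.

**Definition.** A *trap* for $f$ consists of points $x,y_1,y_2,z\in U$ such that $y_1\ne y_2$, the point $x$ lies strictly between $y_1$ and $y_2$, and $\Delta(z,y_i,x)\le0$ for $i=1,2$.

**2.2.** A trap makes the method fail from an open set of initial points.

**Lemma.** *If $f$ has a trap, then it has one in which both inequalities are strict. Given such a trap, let $Q_i=[y_i,z]$ and choose the weights so that $x=\mu_1y_1+\mu_2y_2$. Then $x\notin Q_1\cup Q_2$, and $x^k=x$ for all $k\ge1$ whenever $x^0$ is sufficiently close to $x$.*

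**Proof:** The vectors $a_i=p(y_i)-p(x)$ are nonzero. If $a_1=-ca_2$ with $c>0$, then

$$\Delta(z,y_1,x)+c\,\Delta(z,y_2,x)=c\langle a_2,y_2-y_1\rangle>0,$$

which is impossible. Hence $a_1/\|a_1\|+a_2/\|a_2\|$ has a positive inner product with both $a_i$. A small displacement of $z$ in this direction makes both inequalities strict.

They then remain true with $x$ replaced by any nearby point $x^0$. So the projections of $x^0$ are $y_1$ and $y_2$, and $\Pi(x^0)=x$. Since the projection of $x$ onto $Q_i$ differs from $x$, we have $x\notin Q_i$. □

**2.3.** We need an algebraic fact and a quantitative form of it. Let $T$ be a symmetric trilinear form on $\mathbf R^n$.

(A) *If $T[h,h,v]=0$ whenever $v\perp h$, then $T=0$.*

Indeed, $T[h,h,h]$ has zero derivative along the unit sphere, which is connected because $n\ge2$. This function is therefore constant on the sphere. Being odd, it vanishes.

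Let $B(x,s)$ denote the closed Euclidean ball and $P_h$ the orthogonal projection onto $h^\perp$. Put $\delta_h^2q(u)=q(u+h)+q(u-h)-2q(u)$. Let $E(q;B)$ be the distance, in the supremum norm on $B$, from $q$ to the space of gradients of polynomials of degree at most two.

**Lemma.** *There is a constant $C_0>0$, depending only on $n$, such that every continuous gradient field $q$ on a ball $B(x,s)$ satisfies*

$$E(q;B(x,s/2))\le\tfrac1{32}E(q;B(x,s))+C_0\sup\{\|P_h\delta_h^2q(u)\|\mid u\pm h\in B(x,s),\ h\neq0\}. \tag{8}$$

**Proof:** By translation and scaling we may take $x=0$ and $s=1$. Suppose that no constant works. After subtracting best approximations and normalizing, we obtain gradient fields $q_k$ such that $\|q_k\|\le1$ on $B(0,1)$, $E(q_k;B(0,1/2))>1/32$, and the suprema in (8) tend to zero.

Let $\eta$ be a smooth radial probability density supported in $\{1/8\le\|h\|\le1/4\}$. Since $\int P_h\,\eta(h)\,dh=(1-1/n)I$, integration of $P_h\delta_h^2q_k(u)$ against $\eta$ gives

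$$\Big(1-\frac1n\Big)q_k(u)=\int P_h\,q_k(u+h)\,\eta(h)\,dh+o(1),$$

uniformly for $\|u\|\le3/4$. The derivatives of each order of these integrals are bounded independently of $k$. Hence a subsequence of $\{q_k\}$ converges uniformly on $B(0,3/4)$ to a smooth field, which is again a gradient, say $\nabla g$.

We have $P_h\delta_h^2\nabla g=0$. Dividing by $\|h\|^2$ and letting $h\to0$ along a ray, we see that $g'''$ satisfies the hypothesis of (A) at each interior point. Thus $g$ is a polynomial of degree at most two. This contradicts $E(q_k;B(0,1/2))>1/32$. □

**2.4.** We can now prove that the absence of traps forces smoothness.

**Proposition.** *If $f$ has no trap, then $f$ is of class $C^2$, and its Hessian is locally Lipschitz and everywhere positive definite.*

**Proof:** *Step 1: directions of chords.* For $h\ne0$ put

$$N(x,h)=\frac{p(x+h)-p(x)}{\|p(x+h)-p(x)\|}.$$

We claim that, if $B(x,R)\subset U$, $\|e\|=1$ and $0<t,t'\le R$, then

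$$\|N(x,te)+N(x,-t'e)\|\le \frac{2\max\{t,t'\}}{R} . \tag{9}$$

Denote the two unit vectors by $a$ and $b$, and suppose that (9) fails. The point $z=x+R(a+b)/\|a+b\|$ then satisfies

$$\langle a,z-x\rangle=\langle b,z-x\rangle=\tfrac R2\|a+b\|>\max\{t,t'\}.$$

By (6), the points $x$, $x+te$, $x-t'e$, $z$ form a trap. This proves (9).

It follows that $\nu(x,e):=\lim_{t\searrow0}N(x,te)$ exists, that $\nu(x,-e)=-\nu(x,e)$, and that

$$\|N(x,te)-\nu(x,e)\|\le 2t/R. \tag{10}$$

Being a locally uniform limit of continuous functions, $\nu$ is continuous in $(x,e)$.

*Step 2: normalization at a point.* Fix $x_0\in U$. Let $\eta_s$ be a standard mollifier supported in $B(0,s)$, and let $A_s$ be the Hessian of $f*\eta_s$ at $x_0$. This matrix is symmetric and positive semidefinite. It is nonzero because $\langle p,e\rangle$ increases strictly along each line parallel to $e$. Moreover,

$$A_se=\lim_{t\searrow0}\int\frac{p(x_0+u+te)-p(x_0+u)}{t}\,\eta_s(u)\,du .$$

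Given $\varepsilon\in(0,1)$, Step 1 shows that for small $s$ and $t$ the integrand belongs to the closed convex cone $\{v\mid\langle v,\nu(x_0,e)\rangle\ge(1-\varepsilon)\|v\|\}$. Therefore an accumulation point $A$ of $A_s/\|A_s\|$, as $s\searrow0$, satisfies

$$Ae=\|Ae\|\,\nu(x_0,e)\qquad\text{for all unit vectors }e.$$

Suppose that $Ae=0$ for some unit vector $e$, and choose $h$ with $Ah\ne0$. In the directions of $e+th$ and $e-th$, $t>0$, the function $\nu(x_0,\cdot)$ takes the values $\pm Ah/\|Ah\|$. This contradicts its continuity at $e$. Hence $A$ is positive definite.

Linear changes of variables preserve traps. Replacing $f$ by $f\circ A^{-1/2}$, we may assume that $\nu(x_0,e)=e$ for all $e$.

*Step 3: second differences.* Fix $R$ with $B(x_0,2R)\subset U$. By (A), there is $c_n>0$ such that $\max_{\|e\|=1}\|P_eT[e,e,\cdot]\|\ge c_n\|T\|$ for all symmetric trilinear forms $T$. Choose $\varepsilon>0$ with $4C_0\varepsilon\le1/32$ and $\varepsilon\le c_n/2$. Next choose $s_0\le R/2$ so small that $4C_0s_0/R\le1/16$ and

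$$\|N(u,h)-h/\|h\|\|\le\varepsilon\qquad\text{whenever }u\pm h\in B(x_0,2s_0),\ h\ne0.$$

For such $u$ and $h$ let $l_\pm=\|p(u\pm h)-p(u)\|$. Then $|l_+-l_-|\le\|\delta_h^2p(u)\|$ and

$$\delta_h^2p(u)=(l_+-l_-)N(u,h)+l_-\big(N(u,h)+N(u,-h)\big).$$

Applying $P_h$ and using (9), we get

$$\|P_h\delta_h^2p(u)\|\le\varepsilon\|\delta_h^2p(u)\|+\frac{2\|h\|}{R}\,\|p(u-h)-p(u)\|. \tag{11}$$

*Step 4: iteration.* Fix $x\in B(x_0,s_0)$. For $s\le s_0$ write $E(s)=E(p;B(x,s))$, and let $M_s$ be the linear part of a best approximation. If $u\pm h\in B(x,s)$, then

$$\|\delta_h^2p(u)\|\le4E(s),\qquad \|p(u-h)-p(u)\|\le2E(s)+s\|M_s\|.$$

Hence (8) and (11) give, with $C_1=2C_0/R$,

$$E(s/2)\le\tfrac18E(s)+C_1s^2\|M_s\| .$$

The best approximations for $s$ and $s/2$ differ by at most $2E(s)$ on $B(x,s/2)$, so $\|M_{s/2}-M_s\|\le4E(s)/s$. Put $s_k=2^{-k}s_0$ and

$$m_k=\max\{E(s_k)/s_k^2,\ 8C_1\|M_{s_k}\|\}.$$

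The last two inequalities imply $m_{k+1}\le(1+32C_1s_k)m_k$. Since $p$ is bounded on $B(x_0,2s_0)$ and $\sum s_k<\infty$, the numbers $m_k$ are bounded uniformly in $k$ and $x$. Consequently $\|\delta_h^2p(x)\|\le C\|h\|^2$ for $x\in B(x_0,s_0)$ and $\|h\|\le s_0$.

The mollifications of $p$ thus have uniformly bounded second derivatives near $x_0$. It follows that $p$ has a Lipschitz derivative $H$ there.

*Step 5: positivity.* Put $h=te$ in (11), divide by $t^2$ and let $t\to0$. At almost every $u$ near $x_0$ this yields

$$c_n\|f'''(u)\|\le\varepsilon\|f'''(u)\|+\tfrac2R\|H(u)\|,$$

so that $\|f'''\|\le C\|H\|$ almost everywhere near $x_0$. Since $\nu(x_0,e)=e$ for all $e$, we have $H(x_0)=cI$ with $c\ge0$. If $c=0$, then

$$\max_{B(x_0,s)}\|H\|\le Cs\max_{B(x_0,s)}\|H\|$$

for all small $s$. Then $H$ vanishes near $x_0$, contrary to strict convexity. Hence $c>0$. □

**2.5.** The absence of traps can now be expressed through the Hessian.

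**Proposition.** *The function $f$ has no trap if and only if it has the right triangle property. In this case, for all $x,y,z\in U$,*

$$y\ne x\ \text{ and }\ \Delta(z,y,x)\le0\quad\Longrightarrow\quad\langle H(x)(y-x),z-x\rangle>0 . \tag{12}$$

**Proof:** By Proposition 2.4 we may assume in both directions that $H$ is continuous and positive definite. For $y=x$, (4) is trivial. For $y\ne x$ consider the nonconstant affine functions

$$g(z)=\Delta(z,y,x),\qquad \ell(z)=\langle H(x)(y-x),z-x\rangle .$$

Suppose that (4) fails, so that $\ell(z)=0$ and $g(z)<0$ for some $x,y,z$. After a small change of $z$, both $\ell(z)$ and $g(z)$ are negative. For $y'=x-t(y-x)$ and small $t>0$ we have $\Delta(z,y',x)=t\ell(z)+o(t)<0$. Thus $x,y,y',z$ form a trap.

Conversely, assume (4). Then $\ell$ has no zero in the convex set $W=\{z\in U\mid g(z)<0\}$. For small $t>0$ this set contains $y+t(y-x)$, where $\ell$ is positive. So $\ell>0$ on $W$.

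Now let $z\in U$ and $g(z)=0$. Then $\ell(z)\ge0$ by continuity. If $\ell(z)=0$, every direction in which $g$ decreases is one in which $\ell$ increases, and so $\ell$ is a multiple of $g$. This is impossible, because $g(y)=0<\ell(y)$. We have proved (12).

Finally, (12) excludes traps, since the vectors $y_1-x$ and $y_2-x$ of a trap point in opposite directions. □

**2.6.** On the whole space the property is very restrictive.

**Corollary.** *If $U=\mathbf R^n$, then $f$ has the right triangle property if and only if it is a quadratic polynomial.*

**Proof:** For a quadratic function the hypothesis of (4) gives $\Delta(z,y,x)=\langle H(y-x),y-x\rangle\ge0$.

Conversely, let $R\to\infty$ in (10). We find that $p(x+h)-p(x)$, and hence $\delta_h^2p(x)$, is always parallel to $H(x)h$. So, at almost every $x$, we have $f'''(x)[h,h,v]=0$ whenever $\langle H(x)h,v\rangle=0$. By (A), applied with the inner product defined by $H(x)$, this means $f'''(x)=0$. Since $H$ is locally Lipschitz, it is constant. □

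## 3. A convergence analysis of the ABPM

**3.1.** Under (H2) the level sets (5) are closed in $\mathbf R^n$. To see this, take $B(z,\delta)\subset U$ and use $D_f(z',u)\ge0$ for all $z'\in B(z,\delta)$. This gives

$$D_f(z,u)\ge\delta\|p(u)\|+f(z)-\max_{B(z,\delta)}f, \tag{13}$$

and the right hand side tends to infinity as $u$ approaches a boundary point of $U$.

The next result adapts the arguments of [5, Sections 2.5 and 3.1]. It does not need the right triangle property.

**Lemma.** *Assume* (H1) *or* (H2)*, and let $z\in U$ be an almost common point.*

(i) *For each compact $K\subset U$ there is a compact $K'\subset U$ which contains $\Pi_\omega(x)$ whenever $x\in K$ and $z\in Q_\omega$. Under* (H2)*, $K'$ depends only on $f$, $K$ and $z$.*

(ii) *The operator $\Pi$ is well defined and continuous on $U$. Each $\Pi(x)$ is a finite convex combination of points $y\in U$ satisfying $\Delta(z,y,x)\le0$.*

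**Proof:** (i) By (7), both $D_f(\Pi_\omega(x),x)$ and $D_f(z,\Pi_\omega(x))$ are at most $r:=\max_KD_f(z,\cdot)$. For small $t>0$, the minimum $c$ of $D_f(y,x)$ over $x\in K$ and $\|y-x\|=t$ is positive. By convexity, $D_f(y,x)\ge c\|y-x\|/t$ when $\|y-x\|\ge t$.

So the projections lie in a bounded part of $S$ under (H1), and of $L(z,r)$ under (H2). In each case that set is closed in $\mathbf R^n$ and contained in $U$.

(ii) The mapping $\omega\to\Pi_\omega(x)$ is measurable [1, Theorem 8.2.11] and, by (i), essentially bounded. In finite dimension the mean of an integrable function lies in the convex hull of the values it takes on any set of full measure. Together with (7), this gives the last assertion.

If $x_j\to x$ in $U$, then by (i) and (7) the only accumulation point of $\{\Pi_\omega(x_j)\}$ is $\Pi_\omega(x)$. The bounded convergence theorem shows that $\Pi(x_j)\to\Pi(x)$. □

**3.2.** Each projection is at least as close to a solution as the point being projected. Since the level sets may fail to be convex, it is not evident that the same is true of the average. The following maximum principle shows that it is.

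**Proposition.** *Let $f$ have the right triangle property.*

(i) *Suppose that $\Delta(z,y_i,x)\le0$ for $i=1,\dots,m$. Then every $w\in\mathrm{conv}\{y_1,\dots,y_m\}$ other than $x$ satisfies $D_f(z,w)<D_f(z,x)$.*

(ii) *Under* (H1) *or* (H2)*, for every almost common point $z\in U$ and every $x\in U$,*

$$D_f(z,\Pi(x))\le D_f(z,x), \tag{14}$$

*and equality holds only if $x$ is an almost common point.*

**Proof:** (i) Let $w$ be any maximizer of $D_f(z,\cdot)$ over the convex hull. Write it as a convex combination $w=\sum_{i\in I}\lambda_iy_i$ with all $\lambda_i>0$. For $i\in I$, the point $w+t(y_i-w)$ stays in the hull for small $t$ of either sign. The gradient of $D_f(z,\cdot)$ at $w$ is $H(w)(w-z)$, and therefore

$$\langle H(w)(y_i-w),z-w\rangle=0,\qquad i\in I.$$

By (4), $\Delta(z,y_i,w)\ge0$. Hence

$$\langle p(w)-p(x),y_i-z\rangle=\Delta(z,y_i,x)-\Delta(z,y_i,w)\le0,\qquad i\in I.$$

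The left hand side is affine in $y_i$. Averaging with the weights $\lambda_i$, we obtain $\Delta(z,w,x)\le0$, that is,

$$D_f(z,w)\le D_f(z,x)-D_f(w,x).$$

So the maximum is at most $D_f(z,x)$. A point of the hull at which this value is attained is itself a maximizer, and the last inequality forces it to equal $x$.

(ii) Part (i) and Lemma 3.1 give (14), with equality only if $\Pi(x)=x$. In that case

$$\int_\Omega\langle H(x)(\Pi_\omega(x)-x),z-x\rangle\,d\mu(\omega)=0 .$$

By (7) and (12), the integrand is positive for almost every $\omega$ with $\Pi_\omega(x)\ne x$. Hence $\Pi_\omega(x)=x$ almost everywhere. □

**3.3.** We come to the first main result. As in [5], infeasibility is measured by

$$\Phi(x)=\int_\Omega D_f(\Pi_\omega(x),x)\,d\mu(\omega).$$

**Theorem.** *Let $f$ be differentiable and very convex on an open convex set $U\subseteq\mathbf R^n$, $n\ge2$. The following statements are equivalent.*

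(a) *For every consistent SCFP such that $S$ is a compact subset of $U$, and for every $x^0\in U$, the ABPM converges to an almost common point.*

(b) *The function $f$ has no trap.*

(c) *The function $f$ has the right triangle property.*

*If these statements hold and the level sets* (5) *are bounded, then the conclusion of* (a) *holds for every consistent SCFP satisfying* (H1)*. In both situations $\Phi(x^k)=o(1/k)$.*

**Proof:** Lemma 2.2 shows that (a) implies (b). Proposition 2.5 shows that (b) and (c) are equivalent.

Assume (c), and let $z$ be an almost common point. By (14), the points $x^k$, $k\ge1$, belong to $S\cap L(z,D_f(z,x^0))$. In both situations this is a compact subset of $U$.

Let $x^{k_j}\to x^*\in U$. Then $x^{k_j+1}\to\Pi(x^*)$ by Lemma 3.1. The sequence $\{D_f(z,x^k)\}$ is nonincreasing, so $D_f(z,\Pi(x^*))=D_f(z,x^*)$. By Proposition 3.2, $x^*$ is an almost common point.

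We may now take $z=x^*$ in (14). Thus $\{D_f(x^*,x^k)\}$ is nonincreasing, and it has a subsequence tending to zero. Every accumulation point $u$ of $\{x^k\}$ therefore satisfies $D_f(x^*,u)=0$. This proves that $x^k\to x^*$.

It remains to estimate $\Phi$. Since $x^{k+1}$ is the mean of the points $\Pi_\omega(x^k)$,

$$\Phi(x^{k+1})\le\int_\Omega D_f(\Pi_\omega(x^k),x^{k+1})\,d\mu(\omega)=\Phi(x^k)-D_f(x^{k+1},x^k)\le\Phi(x^k).$$

The Hessian is locally Lipschitz and positive definite. Hence $u\to H(u)(u-x^*)$ is monotone on a small ball around $x^*$, and $D_f(x^*,\cdot)$ is convex on that ball.

For almost all $\omega$ the points $\Pi_\omega(x^k)$ lie in a fixed compact subset of $U$ and satisfy $D_f(x^*,\Pi_\omega(x^k))\le D_f(x^*,x^k)\to0$. So they lie in the ball for all $k$ beyond an index independent of $\omega$. For these $k$, Jensen's inequality and (7) give

$$D_f(x^*,x^{k+1})\le D_f(x^*,x^k)-\Phi(x^k).$$

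Thus $\{\Phi(x^k)\}$ is nonincreasing and summable, which implies $k\,\Phi(x^k)\to0$. □

**3.4.** Boundedness of the level sets is one of the axioms for Bregman functions in [12]. For Legendre functions it is exactly what must be added in order to remove all restrictions on the sets.

**Theorem.** *Let $f$ be a Legendre function on an open convex set $U\subseteq\mathbf R^n$, $n\ge2$. The following statements are equivalent.*

(a) *For every SCFP having an almost common point in $U$, and for every $x^0\in U$, the ABPM converges to an almost common point.*

(b) *The function $f$ has the right triangle property and all its level sets* (5) *are bounded.*

*In this case the limit belongs to $U$ and $\Phi(x^k)=o(1/k)$.*

**Proof:** If (b) holds, the iterates stay in the compact set $L(z,D_f(z,x^0))\subset U$, and the proof of Theorem 3.3 applies unchanged.

Assume (a). By Theorem 3.3, $f$ has the right triangle property. By (13) and (14), all limits of the ABPM belong to $U$. Suppose that some $L(z,r)$ is unbounded. We shall construct an SCFP with an unbounded sequence of iterates.

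*The sets.* The function $D_f(z,\cdot)$ increases along rays issuing from $z$. So the closed set $L(z,r)$ is star-shaped about $z$, and it contains a ray $z+\mathbf R_+d$. By Corollary 2.6, $U\ne\mathbf R^n$. By (13), there is a point $x^0\in U$, not on the line $z+\mathbf Rd$, with $D_f(z,x^0)>r$. Put

$$C_\tau=z+\mathbf R_+d+\mathbf R_+\big((1-\tau)(x^0-z)+\tau d\big),\qquad 0\le\tau\le1.$$

These closed convex sets decrease as $\tau$ increases. Also, $x^0\in C_0$ and $C_1\subseteq L(z,r)$.

Every discrete probability measure $\mu$ on $[0,1]$ defines an SCFP with the sets $C_\tau$. Denote its iterates from $x^0$ by $x^k(\mu)$ and their limit by $x(\mu)$. By Lemma 3.1 and induction on $k$, each $x^k(\mu)$ depends continuously on $\mu$ in the total variation norm. If $\mu$ has finite support, let $\tau(\mu)$ be its largest atom. Then $x(\mu)\in C_{\tau(\mu)}$.

*Adding one set.* We claim that for each compact $K\subset U$ there are $c_K,\eta_K>0$ with the following property. Let $\mu$ have finite support, let $x(\mu)\in K$, and let $\tau'\le1$ satisfy $0<\tau'-\tau(\mu)\le\eta_K$. Put $\mu'=(1-\varepsilon)\mu+\varepsilon\delta_{\tau'}$, where $\delta_{\tau'}$ is the unit mass at $\tau'$. Then, for all sufficiently small $\varepsilon>0$,

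$$D_f(z,x(\mu'))\ge D_f(z,x(\mu))-c_K(\tau'-\tau(\mu))^2. \tag{15}$$

Indeed, there is $w\in C_{\tau'}$ with $\|w-x(\mu)\|\le c(\tau'-\tau(\mu))$, where $c$ depends only on $K$. Choose $\eta_K$ and $\theta>0$, also depending only on $K$, so small that $w$ and $w'=w+\theta(w-z)$ lie in a fixed compact convex neighborhood of $K$ in $U$. Note that $w'\in C_{\tau'}$. The function

$$\Lambda(v)=D_f(v,x(\mu'))-D_f(v,x^k(\mu'))$$

is affine in $v$. We have $\Lambda(w')\le0$ by (14), and clearly $\Lambda(w)\ge-D_f(w,x^k(\mu'))$. Since $\theta\Lambda(z)=(1+\theta)\Lambda(w)-\Lambda(w')$, it follows that

$$D_f(z,x(\mu'))\ge D_f(z,x^k(\mu'))-(1+\theta^{-1})D_f(w,x^k(\mu')).$$

Take the lower limit as $\varepsilon\to0$, and then let $k\to\infty$. The Hessian is bounded on the chosen neighborhood, so $D_f(w,x(\mu))\le c'(\tau'-\tau(\mu))^2$. This proves (15) with any $c_K>(1+\theta^{-1})c'$.

*Leaving a compact set.* Call $\mu$ *good* if it has finite support and $D_f(z,x(\mu))>r$. The measure $\delta_0$ is good. Every good measure has $\tau(\mu)<1$, because $C_1\subseteq L(z,r)$.

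Given a good $\mu$ and a compact $K\subset U$, divide $[\tau(\mu),1]$ into $J$ equal parts. Add their right endpoints one at a time, as above, for as long as the limit remains in $K$. By (15) the total decrease of $D_f(z,x(\cdot))$ is at most $c_K/J$. For large $J$ all the measures obtained are therefore good. The process cannot reach $\tau=1$, so at some step the limit leaves $K$. Since the added weights may be arbitrarily small, there are good measures $\tilde\mu$ arbitrarily close to $\mu$ with $x(\tilde\mu)\notin K$.

*Conclusion.* Apply this successively to $K_m=L(z,D_f(z,x^0))\cap B(0,m)$, $m=1,2,\dots$. We obtain good measures $\mu_m$ with $\|x(\mu_m)\|>m$, and hence indices $k_m$ with $\|x^{k_m}(\mu_m)\|>m$. The last inequality persists on a closed total variation ball around $\mu_m$ of radius at most $2^{-m}$. Each of these balls can be chosen inside the preceding one. Their common point is a discrete probability measure whose iterates are unbounded. This contradicts (a). □

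## 4. Examples and comments

**4.1.** We first determine the exact range of the criterion for inverse power barriers. Let $U=\{\rho>0\}$, where either $\rho(x)=1-\|x\|^2$ (the ball) or $\rho(x)=x_n-\sum_{i<n}x_i^2$ (the paraboloid).

**Proposition.** *For $\alpha>0$, the Legendre function $f=\rho^{-\alpha}/\alpha$ has the right triangle property if and only if $\alpha\le1$.*

**Proof:** Put $a=\alpha+1$, $y=x+h$ and $z=x+v$. Write $\rho(x+h)=\rho(x)+\langle\nabla\rho(x),h\rangle-q(h,h)$, where the symmetric form $q$ is positive semidefinite. Define

$$\beta=-\frac{\langle\nabla\rho(x),h\rangle}{\rho(x)},\quad\sigma=-\frac{\langle\nabla\rho(x),v\rangle}{\rho(x)},\quad\gamma=\frac{q(h,h)}{\rho(x)},\quad t=\beta+\gamma .$$

The conditions $y,z\in U$ read $t<1$ and $q(v,v)/\rho(x)<1-\sigma$. In particular $\sigma<1$. From $p=-\rho^{-a}\nabla\rho$ we get

$$\rho(x)^\alpha\langle H(x)h,v\rangle=2q(h,v)/\rho(x)+a\beta\sigma .$$

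Hence $H$ is positive definite.

Assume that $\langle H(x)h,v\rangle=0$. The Cauchy–Schwarz inequality for $q$ gives

$$\tfrac14a^2\beta^2\sigma^2\le\gamma(1-\sigma). \tag{16}$$

Put $P=1-(1-t)^a$, $R=at-P$ and $F=\rho(x)^\alpha(1-t)^a\Delta(z,y,x)$. By (6),

$$F=2\gamma+a\beta\sigma+P(\beta-\sigma)=\gamma(2-a\sigma)+P\beta+\sigma R. \tag{17}$$

*Necessity.* Take $x$ and $z$ on the $x_n$-axis and $h$ orthogonal to that axis. Then $\beta=0$ and $q(h,v)=0$, so the triangle is a right one, and

$$F=\gamma(2-a\sigma)+O(\gamma^2)\qquad\text{as }h\to0. \tag{18}$$

For the ball $\sigma=2x_n(z_n-x_n)/(1-x_n^2)$, and for the paraboloid $\sigma=1-z_n/x_n$. In both cases $\sigma$ can be arbitrarily close to $1$. Thus (4) fails if $a>2$.

*Sufficiency.* Let $1<a\le2$. Bernoulli's inequality and the weighted arithmetic–geometric mean inequality give

$$1-at\le(1-t)^a\le(2-a)(1-t)+(a-1)(1-t)^2 .$$

That is, $0\le R\le(a-1)t^2$. Also, $P/t\ge1$ for $t\neq0$. We show that $F\ge0$.

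*Case 1: $t\beta\ge0$.* Then $P\beta\ge t\beta\ge0$. If $\sigma\ge0$, all three terms on the right of (17) are nonnegative. Let $\sigma=-\kappa<0$. Since $t^2=t\beta+t\gamma\le t\beta+\gamma$, we have

$$F\ge2\gamma+\kappa\gamma+t\beta-\kappa(a-1)t\beta .$$

This is nonnegative if $\kappa\le1$. If $\kappa>1$, we use $t\beta\le\beta^2+\gamma$, the bound $a-1\le\min\{1,a^2/4\}$, and (16). They give

$$\kappa(a-1)t\beta\le\tfrac14\kappa a^2\beta^2+\kappa\gamma\le\frac{\gamma(1+\kappa)}{\kappa}+\kappa\gamma\le2\gamma+\kappa\gamma ,$$

and again $F\ge0$.

*Case 2: $t\beta<0$.* Since $t\ge\beta$, we have $0<t<1$ and $b:=-\beta>0$. Thus $\gamma=t+b$ and $0<P\le2t-t^2\le\min\{1,2t\}$. Formula (17) becomes

$$F=2\gamma-\sigma(ab+P)-Pb .$$

If $\sigma\le0$, then $F\ge2\gamma-b>0$. If $0<\sigma<1$, put $w=a\sigma/2\le\sigma$ and $B=t(1-\sigma)+b(1-w)$. Then $F\ge2B+\sigma t^2-Pb$. By (16), $B\ge\gamma(1-\sigma)\ge b^2w^2$. Moreover, $B+\sigma t^2\ge t^2+b(1-w)$. Therefore

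$$F\ge b^2w^2+t^2+b(1-w)-Pb\ge b\,\big(2tw+(1-w)-P\big)\ge0 . \qquad\square$$

**4.2.** For the ball and $0<\alpha\le1$, Theorem 3.4 shows that the ABPM solves every SCFP having a solution in the open ball. Yet the level sets are not all convex. For the points used in (18) we have $D_f(x\pm h,x)=\rho(x)^{-\alpha}(\gamma+O(\gamma^2))$, and so

$$D_f(z,x\pm h)-D_f(z,x)=\rho(x)^{-\alpha}\big(\gamma(1-a\sigma)+O(\gamma^2)\big).$$

This is negative when $\sigma$ is close to $1$ and $h$ is small. Thus $D_f(z,\cdot)$ need not even be quasiconvex.

For the paraboloid and $0<\alpha\le1$, the right triangle property holds, but $D_f(z,z+se_n)\le f(z)$ for all $s\ge0$, where $e_n$ is the last coordinate vector. In this case the ABPM solves every consistent problem for which $S$ is a compact subset of $U$, but it has unbounded iterates for some countable family of cones with a common point in $U$. The function of Section 1.2, on the other hand, has bounded level sets and a trap. So the two requirements of Theorem 3.4(b) are independent.

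**4.3.** The step in [5] which invokes Jensen's inequality uses the convexity of $u\to D_f(u,x)+D_f(z,u)$. By (6), this amounts to the following condition:

$$G_z(u):=\langle\nabla f(u),u-z\rangle\ \text{ is convex on }U\text{ for every }z\in U. \tag{19}$$

It is equivalent to the right triangle property for two important classes of functions.

**Proposition.**

(i) *Condition* (19) *implies the right triangle property. For Legendre functions it also implies that the level sets are bounded.*

(ii) *Let $g$ be differentiable and strictly convex on an open convex set $V\subseteq\mathbf R^m$, $m\ge1$, and let $f(u_1,\dots,u_j)=\sum_i g(u_i)$ on $V^j$, $j\ge2$. Then $f$ has the right triangle property if and only if $g$ satisfies* (19).

(iii) *Let $U$ be a cone and suppose that $f(tu)=f(u)-\vartheta\ln t$ for all $t>0$, where $\vartheta>0$. Then $f$ has the right triangle property if and only if $\psi_z:=-\langle\nabla f(\cdot),z\rangle$ is convex for every $z\in U$.*

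**Proof:** (i) Under (19), the function $\Delta(z,\cdot,x)$ is convex, and it vanishes at $x$. This excludes traps with strict inequalities and, by Lemma 2.2, all traps.

As in Section 3.4, an unbounded level set of a Legendre function contains a ray $z+\mathbf R_+d$. Put $\varphi(s)=f(z+sd)$. The function $G(s)=s\varphi'(s)$ is convex, so $s^2\varphi''(s)=sG'(s)-G(s)$ is nondecreasing for $s>0$. It is also positive. Hence $D_f(z,z+sd)=\int_0^s\tau\varphi''(\tau)\,d\tau\to\infty$, a contradiction.

(ii) If $g$ satisfies (19), then so does $f$. Conversely, keep all blocks after the second fixed, and take

$$x=(u,u),\quad y_1=(u+h,u-h),\quad y_2=(u-h,u+h),\quad z=(\zeta,\zeta).$$

Both numbers $\Delta(z,y_i,x)$ equal $G_\zeta(u+h)+G_\zeta(u-h)-2G_\zeta(u)$, with $G_\zeta$ formed from $g$. If $f$ has no trap, the continuous function $G_\zeta$ is midpoint convex, and hence convex.

(iii) Here $\langle\nabla f(u),u\rangle=-\vartheta$, so $G_z=\psi_z-\vartheta$. Sufficiency follows from (i).

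Conversely, suppose that $x$ lies strictly between $y_1$ and $y_2$ and that $\psi_z(x)>\max_i\psi_z(y_i)$. By (6), the points $x,y_1,y_2,tz$ form a trap for large $t$. So $\psi_z$ is quasiconvex. It is homogeneous of degree $-1$. It is also positive, because $f(u)-t\psi_z(u)\le f(u+tz)\to-\infty$ as $t\to\infty$. Thus $1/\psi_z$ is positive, quasiconcave and homogeneous of degree one, and therefore concave. It follows that $\psi_z$ is convex. □

For instance, let $f(x)=\sum_i g(x_i)$ on $\mathbf R^n_{++}$ with $g''(t)=t^{-\lambda}$. Then

$$G_\zeta''(t)=t^{-\lambda-1}\big((2-\lambda)t+\lambda\zeta\big),$$

and the right triangle property holds exactly for $0\le\lambda\le2$. The values $\lambda=0,1,2$ give the square of the norm, the negentropy and Burg's entropy.

The condition in (iii) is called *negative curvature* in the theory of interior point methods [13]. Güler [14] proved that it holds for $-\ln P$ on the hyperbolicity cone of any homogeneous hyperbolic polynomial $P$. Consequently Theorem 3.4(a) holds for these barriers whenever the cone contains no line. This includes $-\ln\det$ on the positive definite matrices.

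The barriers of Section 4.1 do not satisfy (19). Along the $x_n$-axis, directed toward the boundary, the ratio of the third derivative of $f$ to the second is asymptotic to $(\alpha+2)/s$ at distance $s$ from the boundary. Condition (19), with $z$ tending to the boundary, would bound this ratio by $2/s$. Thus the right triangle property is strictly weaker than (19) and, by (ii), it is not inherited by direct sums.

**4.4.** For Legendre functions, failure of the right triangle property can be seen on two linear equations. Start with a trap. The set $\{y\in U\mid\Delta(z,y,x)\le0\}$ is compact, by the argument of Lemma 3.1(i). We can therefore move each $y_i$ away from $x$, along their common line, until $\Delta(z,y_i,x)=0$. The hyperplane through $y_i$ orthogonal to $p(y_i)-p(x)$ then contains $z$, and $y_i$ is the projection of $x$ onto it. For suitable weights, $x$ is a fixed point of the ABPM which satisfies neither equation.

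Since a trap lies in a plane, the necessary condition also applies in infinite dimension. Let $f=\|\cdot\|^r$, $r>1$, on a smooth and strictly convex Banach space of dimension at least two. If the ABPM solves all problems consisting of two segments with a common endpoint, Corollary 2.6 shows that $f$ is quadratic on every plane. Then $r=2$ and the space is a Hilbert space.

The assumption $n\ge2$ cannot be omitted, since on the real line no function has a trap. Our convergence theorems do not cover inconsistent problems, problems whose solutions all lie on the boundary of $U$, or spaces of infinite dimension.

## References

1. J.-P. Aubin and H. Frankowska, Set-Valued Analysis, Birkhäuser: Boston, 1990.
2. H.H. Bauschke and J.M. Borwein, "Legendre functions and the method of random Bregman projections," J. Convex Anal., vol. 4, pp. 27–67, 1997.
3. H.H. Bauschke and J.M. Borwein, "Joint and separate convexity of the Bregman distance," in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, D. Butnariu, Y. Censor and S. Reich (Eds.), Elsevier: Amsterdam, pp. 23–36, 2001.
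4. H.H. Bauschke, P.L. Combettes, and D. Noll, "Joint minimization with alternating Bregman proximity operators," Pacific J. Optim., vol. 2, pp. 401–424, 2006.
5. D. Butnariu, Y. Censor, and S. Reich, "Iterative averaging of entropic projections for solving stochastic convex feasibility problems," Comput. Optim. Appl., vol. 8, pp. 21–39, 1997.
6. D. Butnariu and S.D. Flåm, "Strong convergence of expected-projection methods in Hilbert spaces," Numer. Funct. Anal. Optim., vol. 16, pp. 601–636, 1995.
7. D. Butnariu and A.N. Iusem, Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization, Kluwer: Dordrecht, 2000.
8. D. Butnariu, A.N. Iusem, and R.S. Burachik, "Iterative methods of solving stochastic convex feasibility problems and applications," Comput. Optim. Appl., vol. 15, pp. 269–307, 2000.
9. C. Byrne and Y. Censor, "Proximity function minimization using multiple Bregman projections, with applications to split feasibility and Kullback–Leibler distance minimization," Ann. Oper. Res., vol. 105, pp. 77–98, 2001.
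10. S. Campanato, "Proprietà di una famiglia di spazi funzionali," Ann. Scuola Norm. Sup. Pisa, vol. 18, pp. 137–160, 1964.
11. Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," Numer. Algorithms, vol. 8, pp. 221–239, 1994.
12. Y. Censor and A. Lent, "An iterative row-action method for interval convex programming," J. Optim. Theory Appl., vol. 34, pp. 321–353, 1981.
13. J. Dahl, L. Tunçel, and L. Vandenberghe, "New complexity bounds for primal–dual interior-point algorithms in conic optimization," arXiv:2509.10263, 2025.
14. O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," Math. Oper. Res., vol. 22, pp. 350–377, 1997.
15. H.S. Hundal, "An alternating projection that does not converge in norm," Nonlinear Anal., vol. 57, pp. 35–61, 2004.
16. Y.-H. Kim and R.J. McCann, "Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular)," J. Reine Angew. Math., vol. 664, pp. 1–27, 2012.
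17. V. Kostic and S. Salzo, "The method of Bregman projections in deterministic and stochastic convex feasibility problems," arXiv:2101.01704, 2021.
18. D. Noll, "Alternating Bregman projections and convergence of the EM algorithm," preprint, Université de Toulouse.
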